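# Which Relatives of a Target Can Be Discovered with Few Independence Tests?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relation of a node to a target in a causal network can be written as a word of up and down arrows, such as $u$ for a parent and $du$ for a spouse. We ask which sets of relatives can be found with few conditional independence tests. We assume a faithful network on $n$ nodes with no hidden variables and no degree bound, and we assume exact tests. For any two fixed families of words $L$ and $L'$, each closed under deleting letters, we classify the task of returning all $L$-relatives and only $L'$-relatives. Either it is impossible, or it needs $2^{\Omega(n)}$ tests in the worst case, or one universal algorithm solves it with fewer than $n^4$ tests. Explicit conditions on the words decide which case holds. When $L=L'$, fewer than $n^2$ tests suffice if $L$ is built from the Markov blanket and marginal dependence by compositions and unions, and every other learnable family needs $\Omega(2^n)$ tests. For fixed $k$, the nodes within depth $k$ can be covered in polynomially many tests by nodes within depth $2k$, but not by nodes within depth $2k-1$.

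**Keywords:** Causal network, Local structural learning, Markov blanket, Conditional independence test

## 1. Introduction

Local causal discovery looks for the relatives of one variable. Zhou et al. (2010) learn the network around a target $T$ to depth $k$. Their basic step finds a set $PCD(T)$ that must contain all parents and children and may contain other descendants. They evaluate the result as in the LOCANET challenge, where relatives are encoded by words in $u$ and $d$ and sets of relatives are scored by precision and recall. The depth $k$ neighbourhood, the PCD and the scored sets are all instances of one task: some kinds of relatives are required, and some further kinds are tolerated. We ask which tasks of this form can be done with polynomially many tests.

A few cases are known. The Markov blanket needs only linearly many tests (Margaritis and Thrun, 1999). Deciding one adjacency can need exponentially many, since a missing edge can be hidden in a clique (Zhang et al., 2024; see also Mokhtarian et al., 2021). Franquesa Monés et al. (2026) bound the cost of learning the whole equivalence class between $2^{\Omega(s)}$ and $n^{O(s)}$, where $s$ is the size of its largest undirected clique. Shiragur et al. (2024) ask what polynomially many tests can reveal, and they recover a coarse partition of the network with $O(n^5)$ tests. Kocaoglu (2023) characterizes what small conditioning sets reveal. Recent local algorithms have bounds that are exponential in degrees or blanket sizes (Schubert et al., 2026). These works study particular outputs or particular kinds of tests. To our knowledge, the sets of relatives that are cheap to learn have not been classified.

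We give such a classification for all families of words closed under deleting letters, in the worst case over faithful networks with exact tests. First, we show that one algorithm with fewer than $n^4$ tests solves every fixed task that any method can solve with $2^{o(n)}$ tests. Second, we show that the only families that can be recovered exactly at subexponential cost are those generated by the Markov blanket and marginal dependence. Third, we bound the cost of locating depth $k$ with a given error, and we find a sharp threshold at a factor of two. Our lower bounds extend the hidden edge of Zhang et al. (2024) to a layered construction that hides arbitrarily long detours. Our algorithm applies the minimal separators of Tian et al. (1998) recursively.

Section 2 defines the tasks and gives the algorithm. Section 3 states the theorems, and Section 4 applies them to PCDs and the LOCANET sets. Section 5 concludes. The proofs are in the Appendix.

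## 2. Learning relatives of the target within given bounds

Let $G$ be an unknown directed acyclic graph (DAG) on a set $V$ of $n$ nodes. A *test* reports whether $X$ and $Y$ are d-separated by $C$, for disjoint sets $X,Y,C\subseteq V$. Under faithfulness this is an exact conditional independence test. Our algorithms are deterministic and use single nodes $X$ and $Y$. Our lower bounds allow arbitrary sets, and they hold for adaptive randomized algorithms that succeed with probability at least $2/3$ on every DAG.

The *word* of a walk has a letter $u$ for each step to a parent and a letter $d$ for each step to a child. A *subword* is obtained by deleting any letters, not necessarily consecutive ones. A *family* is a nonempty set of words closed under subwords, so it contains the empty word $\varepsilon$.

For a family $L$, let $R_L(a)$ be the set of nodes reached from $a$ by a walk whose word is in $L$. Cutting a loop out of a walk deletes letters, so paths suffice. The product $L_1L_2$, formed by concatenation, is again a family, and $R_{L_1L_2}(a)=\bigcup_{b\in R_{L_1}(a)}R_{L_2}(b)$. We use the following families.

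- $U=\{u^x:x\ge0\}$ gives the ancestors, and $D=\{d^y:y\ge0\}$ gives the descendants. A node is its own ancestor and descendant.
- $W_k$, the set of words of length at most $k$, gives the nodes within depth $k$.
- $M=\{\varepsilon,u,d,du\}$ gives a node together with its Markov blanket.
- $K=UD$ gives the nodes reached by a path without colliders.

For $a\ne b$, we have $b\in R_K(a)$ exactly when $a$ and $b$ are marginally dependent. We have $b\in R_M(a)$ exactly when they are dependent given $V\setminus\{a,b\}$. In that case we call them *moral neighbours*, and these pairs are the edges of the *moral graph*.

The **task $(L,L')$** is to return, for a given target $T$, a set $R$ with
$$R_L(T)\subseteq R\subseteq R_{L'}(T).$$
Thus $R$ has recall one for $L$ and precision one for $L'$. Finding a PCD is the task $(W_1,\{u\}\cup D)$.

Marking every occurrence of the consecutive letters $du$ writes a word uniquely as
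$$w=t_0\,du\,t_1\,du\cdots du\,t_c,\qquad t_h\in K.$$
We call $t_0,\dots,t_c$ the *segments* of $w$. Their lengths $(m_0,\dots,m_c)$ form its *profile*. The profile records the length of a path and the positions of its colliders.

Our algorithm has two parts. Part 1 makes all the tests and does not depend on $T$, $L$ or $L'$. Part 2 reads off the answer.

**Algorithm 1: Learning the $L$-relatives of $T$**

*Part 1: Tests.*

1. For each pair $a,b$, test independence given $\emptyset$ and given $V\setminus\{a,b\}$.
2. For each pair $a,b$ that are not moral neighbours, start from $Z(a,b)=V\setminus\{a,b\}$. While some single node can be deleted so that the rest still separates $a$ and $b$, delete it.

*Part 2: Output.*

3. Let $A(a,b)$ be the smallest set that contains $a$ and $b$, and that contains $Z(x,y)$ whenever it contains distinct nodes $x,y$ that are not moral neighbours.
4. If $b\in R_K(a)$, let $\delta(a,b)$ be the distance from $a$ to $b$ in the moral graph restricted to $A(a,b)$. Otherwise let $\delta(a,b)=\infty$.
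5. Return every node $v$ for which there are a word in $L$, with profile $(m_0,\dots,m_c)$, and nodes $T=a_0,b_0,\dots,a_c,b_c=v$ such that $\delta(a_h,b_h)\le m_h$ for all $h$, and $a_{h+1}\in R_M(b_h)$ for all $h<c$.

**Example.** Let $L=\{\varepsilon,u,d,uu,ud,dd\}$ and $L'=MD\cup UM$. We require parents, children, grandparents, siblings and grandchildren. We tolerate descendants of blanket members and blanket members of ancestors. Consider the network formed by the two paths
$$T\to1\leftarrow2\to3\leftarrow v,\qquad T\leftarrow4\leftarrow5\to6\to v.$$
After Step 1, $v$ looks like a possible sibling: it depends marginally on $T$ and is two steps from $T$ in the moral graph. But the two paths have words $dudu$ and $uudd$, and neither is in $L'$. Steps 2 and 3 keep only ancestors of $T$ or $v$. So node 2 is discarded, $\delta(T,v)=4$, and $v$ is correctly rejected.

## 3. Theoretical results

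A *pivot* for a segment of length $m\ge1$ is an integer $i$ with $1\le i\le m$. The *options* of the segment under this pivot are the four families
$$K,\qquad M^m,\qquad M^iD,\qquad UM^{m-i+1}.$$
An empty segment needs no pivot, and its only option is $\{\varepsilon\}$. The classification uses two conditions.

**(I)** Every word with the same profile as a word of $L$ belongs to $L'$.

**(P)** For every word of $L$ and every choice of pivots for its segments, there are options $F_0,\dots,F_c$ for the segments such that $F_0MF_1M\cdots MF_c\subseteq L'$.

**Theorem 1** *Fix families $L$ and $L'$, and consider the task $(L,L')$ over all DAGs on $n$ nodes.*

*(a) If (I) fails, then for all large $n$ no algorithm solves the task.*

*(b) If (I) holds and (P) fails, the task can be solved with $n^22^n$ tests, and every algorithm needs $2^{\Omega(n)}$ tests in the worst case.*

*(c) If (P) holds, Algorithm 1 solves the task with fewer than $n^4$ tests and in polynomial time.*

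By (a) and (c), condition (P) implies (I), so exactly one case occurs. In particular, the tests of Part 1 answer every fixed task that can be answered with $2^{o(n)}$ tests.

For exact recovery, the condition is simpler and the gap is wider. A *basic product* is a finite product of copies of $M$ and $K$. The empty product $\{\varepsilon\}$ is allowed.

**Theorem 2** *Fix a family $L$. If $L$ is a union of basic products, then $R_L(T)$ can be found with the $n(n-1)$ tests of Step 1. Otherwise there is a constant $\ell$ such that, for all $n>\ell$, any algorithm that finds $R_L(T)$ on all DAGs needs at least $2^{n-\ell-1}/3$ tests in the worst case.*

The cheap approximate tasks do not reduce to the cheap exact ones. The pair in the Example satisfies (P): for a segment of length 2, pivot 1 has the option $MD$ and pivot 2 has the option $UM$, and shorter segments are covered by $M$. Yet no union of basic products lies between $L$ and $L'$. A basic product containing $dd$ contains $K$ or $M^2$, and hence contains $uudd$ or $dudu$.

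Our last result concerns depth. Here $k$ and $j$ may grow with $n$.

**Theorem 3** *Let $1\le j\le k<n$. The task $(W_k,W_{2k})$ can be solved with $\binom n2$ tests. The worst-case number $q$ of tests needed for the task $(W_k,W_{k+j-1})$ satisfies*
$$\frac{1}{3j}\,2^{\lfloor (n-k-1)/j\rfloor}\;\le\; q\;\le\; n^2\,2^{5n/j}.$$

So when $k\le n/2$ and $j=o(n/\log n)$, keeping the error in depth below $j$ costs $2^{\Theta(n/j)}$ tests. Taking $j=k$ fixed shows that the factor two cannot be improved at subexponential cost.

## 4. PCDs and the sets scored in LOCANET

Table 1 lists the consequences for the sets used by Zhou et al. (2010).

| Required | Tolerated | Worst-case number of tests |
|---|---|---|
| Parents | Parents | impossible |
| Children | Children | impossible |
| Markov blanket | Markov blanket | at most $n-1$ |
| Depth $k$ | Depth $k$ | $\Omega(2^n)$ |
| Parents and children | Parents and descendants (a PCD) | at least $2^{n-2}/3$ |
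| Depth $k$ | Depth $2k-1$ | $2^{\Omega(n)}$ |
| Depth $k$ | Depth $2k$ | at most $\binom n2$ |

Table 1: Costs for fixed $k\ge1$. The PCD bound is Lemma 5 of the Appendix with $w=d$.

A finite family cannot contain $K$. By Theorem 2, the finite families that are cheap to recover exactly are therefore just the powers $M^k$. Among the nontrivial families of words of length at most 3, the depth used in LOCANET, the Markov blanket is the only one.

Theorem 1 also says what a cheap substitute for the PCD must tolerate. For a segment of length one, every option contains $M$ or $K$. Hence the task $(W_1,L')$ is polynomial exactly when $M\subseteq L'$ or $K\subseteq L'$. One must admit either all spouses or all marginally dependent nodes.

Finally, take $L=\{\varepsilon,u,\dots,u^k\}$, the direct and indirect causes of $T$ within $k$ steps. The task $(L,L')$ is polynomial exactly when $L'$ contains
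$$K,\qquad\text{or}\quad M^k,\qquad\text{or}\quad M^a D\cup UM^{k-a}\ \text{ for some }1\le a<k.$$
Each of these gives (P) directly. Conversely, suppose that (P) holds and that $L'$ contains neither $K$ nor $M^k$. Pivot 1 for the word $u^k$ then gives $MD\subseteq L'$. Let $a$ be the largest integer with $M^aD\subseteq L'$. Then $a<k$, and pivot $a+1$ gives $UM^{k-a}\subseteq L'$.

## 5. Conclusion

We classified the tasks of finding relatives of a target, for families of words closed under deleting letters, as impossible, exponential or polynomial. One algorithm handles all the polynomial cases. The lower bounds use dense networks, so they do not conflict with the efficiency of local algorithms on networks of bounded degree. The upper bounds use large conditioning sets, and we make no claim about finite samples. The best exponent in Theorem 1(b) and the classification with hidden variables remain open.

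## Appendix

Write $An(\cdot)$ for the set of ancestors. We use three published results.

- Two DAGs answer all tests alike exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).
- A set $C$ d-separates $x$ and $y$ exactly when it separates them in the moral graph of the subgraph induced by $An(\{x,y\}\cup C)$ (Lauritzen et al., 1990).
- Every set of words closed under subwords is recognized by a finite automaton (Haines, 1969).

### A.1 Correctness of the algorithm

The first lemma is due to Tian et al. (1998). We include its short proof.

**Lemma 1** *$Z(a,b)\subseteq An(\{a,b\})$.*

**Proof** Put $Z=Z(a,b)$, and suppose that the claim fails. Let $z$ be the last node of $Z\setminus An(\{a,b\})$ in a topological order. Then $z$ has no proper descendant in $Z\cup\{a,b\}$.

Since Step 2 stopped, some path from $a$ to $b$ is active given $Z\setminus\{z\}$. This path is blocked by $Z$, so $z$ is a noncollider on it. Following the path from $z$ along an outgoing arrow, we reach an endpoint or a collider by a directed path. Every collider on the path has a descendant in $Z\setminus\{z\}$. In either case $z$ has a proper descendant in $Z\cup\{a,b\}$, a contradiction. ■

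**Lemma 2** *(i) If a path of length $m$ without colliders joins $a$ to $b$, then $\delta(a,b)\le m$.*

*(ii) If $\delta(a,b)\le m$ and $m\ge1$, then there is a pivot $i$ such that $b\in R_F(a)$ for all four options $F$ of a segment of length $m$.*

**Proof** (i) Clearly $b\in R_K(a)$. List, in order, the nodes of the path that lie in $A(a,b)$, and let $x,y$ be consecutive in this list. If they were not moral neighbours, $Z(x,y)$ would block the subpath between them, and so it would contain an interior node of that subpath. This is impossible because $Z(x,y)\subseteq A(a,b)$. Hence the list is a path of length at most $m$ in the moral graph restricted to $A(a,b)$.

(ii) The set $An(\{a,b\})$ is closed under the operation of Step 3 by Lemma 1, so it contains $A(a,b)$. Repeating nodes if necessary, choose $a=x_0,\dots,x_m=b$ in $A(a,b)$ with $x_g\in R_M(x_{g-1})$ for all $g$. This gives the option $M^m$. Finiteness of $\delta(a,b)$ gives the option $K$.

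Let $i\ge1$ be the least index with $x_i\in An(b)$. Then $x_i\in R_{M^i}(a)$ and $b\in R_D(x_i)$, which gives the option $M^iD$. Also $x_{i-1}\in An(a)$, either because $i=1$ or because $x_{i-1}\notin An(b)$. Since $b\in R_{M^{m-i+1}}(x_{i-1})$, this gives the option $UM^{m-i+1}$. ■

**Proof of Theorem 1(c)** Let $v\in R_L(T)$, and take a path to $v$ whose word is in $L$. Let $a_h,b_h$ be the ends of its $h$th segment. By Lemma 2(i), these nodes meet the requirements of Step 5, so $v$ is returned.

Conversely, suppose that $v$ is returned, with a word and nodes as in Step 5. Lemma 2(ii) supplies a pivot for each nonempty segment, and $a_h=b_h$ for each empty one. Apply (P) to these pivots to obtain $F_0,\dots,F_c$. Then $b_h\in R_{F_h}(a_h)$ for every $h$, so
$$v\in R_{F_0M\cdots MF_c}(T)\subseteq R_{L'}(T).$$

For each pair, Step 2 searches at most $n-1$ times for a node to delete, with at most $n-2$ tests per search. Part 1 therefore uses fewer than $n^4$ tests. Steps 3 and 4 take polynomial time.

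In Step 5, segments of length less than $n$ suffice, since finite values of $\delta$ are less than $n$ and letters may be deleted. Fix an automaton for $L$. Step 5 is then a reachability problem on pairs consisting of a node and a state, with two kinds of moves in alternation. One goes from $a$ to $b$ and reads a word $u^xd^y$ with $\delta(a,b)\le x+y<n$. The other goes from $b$ to a node of $R_M(b)$ and reads $du$. This takes polynomial time. ■

### A.2 Solvability

**Proof of Theorem 1(a) and the upper bound in (b)** Suppose that $w\in L$ and $w'\notin L'$ have the same profile. Form two DAGs, each consisting of the same path from $T$ to $v$ together with isolated nodes. Orient the path by $w$ in the first and by $w'$ in the second. They have the same skeleton and v-structures, so no test distinguishes them. But $v$ must be returned for the first and must not be returned for the second.

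Now suppose that (I) holds. Make all tests between single nodes, of which there are at most $n^22^n$. Return the union of the sets $R_L(T)$ over all DAGs $G'$ that agree with the answers. This union contains the true set $R_L(T)$.

Let $v$ be returned because of $G'$. Take a shortest path from $T$ to $v$ in $G'$ among those whose word is in $L$. Suppose that $x,y,z$ are consecutive on it and that $x$ is adjacent to $z$. Skipping $y$ replaces two letters by one of them: this is clear if the two letters differ, and it follows from acyclicity if they agree. The shorter path would have its word in $L$, which is impossible.

Thus the colliders of the path are exactly its v-structures. The same path in $G$ therefore has the same profile, and (I) gives $v\in R_{L'}(T)$. ■

### A.3 Networks that few tests distinguish

Start with a path $T=p_0,\dots,p_\ell=v$ with word $w$, called the *spine*. Its edges that belong to segments are *free*. Choose some free edges to be *expanded*, and give each expanded edge $e$ its own set $B_e$ of new nodes. The *piece* of a spine edge consists of its two ends, together with $B_e$ if the edge is expanded. Any remaining nodes of $V$ are isolated.

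The DAG $G_0$ contains the spine. Each $B_e$ is made complete and acyclic, and both ends of $e$ are parents of all its nodes. If $w\in L$, then $v\in R_L(T)$ in $G_0$.

The DAG $G_1$ keeps the unexpanded spine edges. It replaces each expanded edge $e$, with ends $p_{e-1}$ and $p_e$, as follows.

1. Partition $B_e$ into *inner layers* $S_1,\dots,S_r$ and a *floor* $S_*$. Add the layers $S_0=\{p_{e-1}\}$ and $S_{r+1}=\{p_e\}$. Choose one of $S_0,\dots,S_{r+1}$ as the *top*.
2. Make each layer, and the floor, complete and acyclic.
3. Join consecutive layers completely, with all arrows pointing away from the top.
4. Draw an arrow from every node of every layer to every node of the floor.

We will choose the tops so that the following holds.

$(*)$ *No spine node has parents in both of its pieces, except the colliders of $w$.*

The graph $G_0$ satisfies $(*)$ automatically. In both graphs the colliders of $w$ have no children, since their two edges are not free.

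Say that a set $C$ *exposes* an expanded edge if it misses the floor of that edge and contains one of its inner layers entirely.

**Lemma 3** *Assume $(*)$. If $C$ exposes no edge, then $G_0$ and $G_1$ give the same answer to every test with conditioning set $C$.*

**Proof** Two sets are d-separated exactly when all their pairs of nodes are. So it suffices to consider two nodes $a,b\notin C$, neither of them isolated. Let $J$ be the set of spine nodes strictly between $a$ and $b$ in the order $p_0,B_1,p_1,B_2,\dots,p_\ell$, where $B_e=\emptyset$ for unexpanded edges. We claim that, in either graph, $a$ and $b$ are d-connected given $C$ exactly when $C\cap J$ is the set of colliders of $w$ in $J$.

Every path from $a$ to $b$ passes through each node of $J$ from one of its pieces to the other. A collider of $w$ is then a collider without children. By $(*)$, every other node of $J$ is a noncollider. This proves that the condition is necessary.

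For sufficiency, take two consecutive nodes $x,y$ in the sequence formed by $a$, the nodes of $J$, and $b$. They lie in one piece, and it is enough to join them there by an active path whose interior lies in $B_e$. If they are adjacent, use the edge. Otherwise the graph is $G_1$, and $x,y$ lie in layers that are neither equal nor consecutive.

If $C$ contains a floor node $z$, use $x\to z\leftarrow y$. If it does not, then every inner layer has a node outside $C$. Choose one such node from each layer between $x$ and $y$. The resulting path has no collider, because its arrows point away from the top, so it is active. Concatenating these paths proves the claim. ■

**Lemma 4** *Let $w\in L$, and choose the partitions defining $G_1$ at random. Suppose that $(*)$ always holds, that $v\notin R_{L'}(T)$ in every resulting $G_1$, and that each fixed set $C$ exposes some edge with probability at most $\pi$. Then the task $(L,L')$ needs at least $1/(3\pi)$ tests.*

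**Proof** Consider an algorithm that makes at most $q$ tests, and run it with the same coin flips on $G_0$ and on $G_1$. The conditioning sets used on $G_0$ are independent of the partitions. With probability at least $1-q\pi$ none of them exposes an edge, and then the two runs coincide by Lemma 3. The algorithm returns $v$ with probability at least $2/3$ on $G_0$ and at most $1/3$ on $G_1$. Hence $q\pi\ge1/3$. ■

**Proof of the lower bound in Theorem 1(b)** Take a word $w\in L$, of length $\ell$, and pivots for which (P) fails. Then $\ell\ge1$. For an integer $N\ge1$, represent the four options of a nonempty segment by the words
$$u^Nd^N,\qquad (du)^m,\qquad (du)^id^N,\qquad u^N(du)^{m-i+1}.\tag{1}$$
Represent the option of an empty segment by $\varepsilon$.

Each word in a product $F_0M\cdots MF_c$ is, for large $N$, a subword of $f_0\,du\cdots du\,f_c$, where $f_h$ represents $F_h$. There are finitely many such products, and each contains a word outside $L'$. So we can fix $N$ such that none of the words $f_0\,du\cdots du\,f_c$ is in $L'$.

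Expand every free edge, with $r=2N-1$ inner layers. In a segment with pivot $i$, the top is $S_{2N}$ for the edges before the $i$th, $S_N$ for the $i$th edge, and $S_0$ for the edges after it. Each interior spine node of the segment is then the top of one of its pieces. Each end of the segment has no parents outside the segment's pieces. So $(*)$ holds.

A path from $T$ to $v$ in $G_1$ crosses the pieces in order. If it visits the floor of a piece, it enters by $d$ and leaves by $u$, so its word in that piece has the subword $du$. If it avoids the floor, it crosses all the layers. Its word in that piece then has the subword $u^{2N}$, $u^Nd^N$ or $d^{2N}$, according as the piece is before, at or after the pivot.

Now consider a whole segment. Suppose that the path avoids the floor at the pivot, or avoids a floor both before and after the pivot. Then it has the subword $u^Nd^N$ in this segment. Otherwise it visits the floor at the pivot, and one of the following holds.

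- It visits every floor, which gives the subword $(du)^m$.
- It avoids floors only after the pivot, which gives $(du)^id^N$.
- It avoids floors only before the pivot, which gives $u^N(du)^{m-i+1}$.

In every case we obtain a word of (1). So the word of the whole path has some $f_0\,du\cdots du\,f_c$ as a subword, and it is not in $L'$. Thus $v\notin R_{L'}(T)$ in $G_1$.

Let $s=\lfloor (n-\ell-1)/(2N\ell)\rfloor$ and $|B_e|=2Ns$. Partition each $B_e$ uniformly at random into its $2N-1$ inner layers and its floor, all of size $s$. Fix $C$, an expanded edge and an inner layer $S_g$. Given the union $S_g\cup S_*$, its $\binom{2s}{s}\ge2^s$ splits are equally likely. At most one of them has $S_g\subseteq C$ and $S_*\cap C=\emptyset$. Lemma 4 therefore applies with $\pi=2N\ell\,2^{-s}$, and at least $2^s/(6N\ell)=2^{\Omega(n)}$ tests are needed. ■

### A.4 Exact recovery

In a segment $u^xd^y$, call the last $u$ and the first $d$ *central*, when they exist.

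**Lemma 5** *Suppose that a word $w\in L$ of length $\ell<n$ has a central letter whose replacement by $du$, and whose replacement by $ud$, both give words outside $L'$. Then the task $(L,L')$ needs at least $2^{n-\ell-1}/3$ tests.*

**Proof** Expand only the edge $e$ of this letter, with $|B_e|=n-\ell-1$ and $r=1$. Let $S_1$ be the top, and choose it as a uniformly random subset of $B_e$. The preceding letter of $w$, if there is one, is $u$. The following letter, if there is one, is $d$. So $(*)$ holds.

A path crossing this piece visits the floor or passes through $S_1$, so it has the subword $du$ or $ud$ there. Hence $v\notin R_{L'}(T)$ in $G_1$. A set $C$ exposes $e$ only if $C\cap B_e=S_1$, which has probability $2^{-|B_e|}$. Lemma 4 completes the proof. ■

**Proof of Theorem 2** Step 1 determines $R_M(a)$ and $R_K(a)$ for all nodes $a$. These determine $R_L(T)$ for every union $L$ of basic products.

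Suppose that $L$ is not such a union. Choose $w_0\in L$ that belongs to no basic product contained in $L$. The family $L$ omits some word, since the set of all words is $\bigcup_kM^k$. Every word of length $c$ is a subword of $(du)^c$. Hence the number of occurrences of the consecutive letters $du$ is bounded over $L$. Among the words of $L$ that have $w_0$ as a subword, let $\mathcal W$ consist of those with the most occurrences.

Replacing a central letter of a word in $\mathcal W$ by $du$ keeps $w_0$ as a subword and adds an occurrence. The result is therefore outside $L$.

Suppose that replacing a central letter of a word in $\mathcal W$ by $ud$ always gave a word in $L$. This replacement changes a segment $u^xd^y$ into $u^xd^{y+1}$ if the letter is $u$, and into $u^{x+1}d^y$ if the letter is $d$. The result would thus be in $\mathcal W$ again. Starting from any $w\in\mathcal W$ and repeating, we could turn all its nonempty segments into $u^Nd^N$, for any large $N$.

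Form a basic product from $w$ by writing $K$ for each nonempty segment and $M$ for each marked $du$. This product would be contained in $L$ and would contain $w_0$, a contradiction.

Some word of $\mathcal W$ therefore satisfies the hypothesis of Lemma 5 with $L'=L$, and the lower bound follows. ■

### A.5 Depth

**Proof of Theorem 3** Since $W_k\subseteq M^k\subseteq W_{2k}$, the ball of radius $k$ around $T$ in the moral graph solves the task $(W_k,W_{2k})$.

For the lower bound, take $w=d^k$ and expand $j$ of its edges. For each of them, let $|B_e|=\lfloor(n-k-1)/j\rfloor$ and $r=1$, let $S_0$ be the top, and let $S_1$ be a uniformly random subset of $B_e$. Each spine node has parents only in the piece on its left, so $(*)$ holds. The ends of an expanded edge are not adjacent in $G_1$, so every path from $T$ to $v$ has length at least $k+j$. Lemma 4 applies with $\pi=j\,2^{-|B_e|}$.

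For the upper bound, we use the standard fact that nonadjacent nodes $x,y$ are d-separated by a set of moral neighbours of $x$. To see this, consider the moral graph of the subgraph induced by $An(\{x,y\})$. The nodes $x,y$ are nonadjacent in it, because a common child in $An(\{x,y\})$ would create a cycle. The neighbours of $x$ in that graph therefore d-separate $x$ and $y$.

Learn the moral graph of $G$. Call a node *heavy* if it has more than $5n/j$ moral neighbours. For each moral edge with an end $x$ that is not heavy, decide whether it is an edge of $G$ by testing all subsets of the other moral neighbours of $x$. Delete it if it is not. Call the remaining graph $H$. This uses at most $\binom n2(1+2^{5n/j})\le n^22^{5n/j}$ tests.

Return the ball of radius $k$ around $T$ in $H$. Since $H$ contains the skeleton of $G$, this ball contains $R_{W_k}(T)$.

Let $Q$ be a shortest path in $H$ from $T$ to a returned node. Two nodes with a common moral neighbour are at distance at most 4 in the skeleton, and hence also in $H$. So each node of $V$ is a moral neighbour of at most five nodes of $Q$. The numbers of moral neighbours of the nodes of $Q$ therefore sum to at most $5n$, and $Q$ has fewer than $j$ heavy nodes.

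An edge of $Q$ that is not an edge of $G$ has two heavy ends, so there are at most $j-1$ such edges. Replace each of them by the two edges through a common child. This gives a walk in $G$ of length at most $k+j-1$, as required. ■
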